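# Normal forms of necessary conditions under higher-order state constraints: the role of the acute angle condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Fontes and Lopes proved normality for first-order variational problems assuming that the subgradients of the state constraint make acute angles. It was later shown that acuteness is not needed there. We show that it governs normality when the constraints have higher order and are active at the initial time.

We consider smooth control-affine systems with unconstrained controls, quadratic control cost and free right endpoint. Lipschitz constraints are imposed on an output of relative degree $k$. Assume that their subgradients are positively independent along the minimizer and that their boundaries have integer order of contact with polynomial arcs. If each of the $r$ initially active constraints satisfies the acute angle condition, then normality holds as long as the obtuseness between different constraints is below an explicit threshold of order $((2k)^{1/r}-1)/k$. For all $k\ge3$ and $r\ge2$ this threshold is sharp up to an absolute constant. In particular, a polyhedral cone with nonempty interior gives normal problems of every order if and only if no two of its normals make an obtuse angle.

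*Keywords:* Optimal control; Maximum principle; Higher-order state constraints; Calculus of variations; Normality; Degeneracy; Nonsmooth analysis

## 1. Introduction

This paper concerns Necessary Conditions of Optimality (NCO) for state constrained problems whose initial state lies on the boundary of the constraint set. The maximum principle is then satisfied by every admissible process, with cost multiplier $\lambda=0$ and a measure concentrated at the initial time. A constraint qualification (CQ) is needed to obtain informative conditions and, in particular, the normal form $\lambda=1$.

For constraints of first order there is a well developed theory, based on controls that push the state inward; see e.g. [1–4]. For calculus of variations problems (CVP) with a smooth constraint $h(x)\le0$, it is enough that $\nabla h\neq0$ on the boundary [5]. Fontes and Lopes [6] covered Lipschitz $h$ under the condition
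$$\gamma_1\cdot\gamma_2>\delta>0\quad\text{for any two nearby hybrid subgradients }\gamma_1,\gamma_2\text{ of }h .$$
Khalil and Lopes [7] then showed that it suffices for the Clarke tangent cone to have nonempty interior. The acute angle may therefore look like an artifact of the proof. We ask whether there is a natural class of problems for which it is the correct condition.

There is such a class: problems in which the control acts on the $k$-th derivative of the constrained quantity, with $k$ arbitrary. Minimum jerk motion from a corner of the admissible region is an example with $k=3$. For $k\ge2$ the first-order CQs cannot hold, since the control has no effect on the velocity of the constrained quantity. Nondegenerate conditions for higher-order constraints have been studied in [8,9]. Our question is whether the *classical* conditions, with a finite measure, hold with $\lambda=1$. For one particular second-order problem, finiteness at an endpoint contact is proved in [10].

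We work with smooth control-affine systems with quadratic control cost, under hypotheses H1–H4 below. Suppose that $r$ constraints are active initially, that each satisfies the condition of [6], and that suitably normalized subgradients of different constraints have inner products at least $-\kappa$. Put
$$\Lambda(k,r)=\sum_{i=1}^{r-1}(2k)^{i/r}.$$
We prove the following.

- If $\kappa\Lambda(k,r)<1/2$, then the minimizer is normal (Theorem 4.1). The constraints may be nonsmooth and nonconvex.
- For every $k\ge3$ and $r\ge2$, normality fails in a linear-quadratic problem with linearly independent constraints and $\kappa\Lambda(k,r)$ bounded by an absolute constant (Theorem 5.2).
- In *every* closed convex cone with nonempty interior and two normals at an obtuse angle, normality fails for some problem of each sufficiently high order (Theorem 5.1).

Section 2 collects notation and two elementary lemmas. Section 3 describes the problem and its NCO. The normality theorem is stated in Section 4, and its converses, which concern the CVP, in Section 5. Section 6 relates the results and methods to earlier work. Sections 7 and 8 contain the proofs.

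## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $\operatorname{co}$ for the convex hull and $d_S$ for the distance to a set $S$. The letter $C$ denotes constants that may change from line to line.

The *hybrid subdifferential* of a Lipschitz function $h:\mathbb R^d\to\mathbb R$ is
$$\partial^>h(y)=\operatorname{co}\{\lim\nabla h(y_l):\ y_l\to y,\ h(y_l)>0\}.$$
It is bounded and has closed graph. Where $h>0$ it equals Clarke's generalized gradient $\partial h$ [11, Theorem 2.5.1]. Let $\Sigma$ be the boundary of $\{h\le0\}$. If $h(y)=0$ and $\partial^>h(y)\ne\emptyset$, then $y\in\Sigma$.

**Lemma 2.1.**

(a) *If $h(a)\le0<h(b)$, there are $y\in[a,b]$ and $\gamma\in\partial^>h(y)$ with $\gamma\cdot(b-a)>0$.*

(b) *Let $D$ be open and convex, and let $\Gamma$ be the closed convex hull of $\bigcup_{y\in D}\partial^>h(y)$. If $a,b\in\Sigma\cap D$, then $\gamma\cdot(b-a)=0$ for some $\gamma\in\Gamma$.*

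**Proof.** For (a), apply Lebourg's mean value theorem [11, Theorem 2.3.7] between $b$ and the last zero of $h$ on $[a,b]$. For (b), approximate $b$ by points where $h>0$ and use (a). This gives $\gamma'\in\Gamma$ with $\gamma'\cdot(b-a)\ge0$. By symmetry there is $\gamma''\in\Gamma$ with $\gamma''\cdot(b-a)\le0$. Take a convex combination. □

Let $Iw(t)=\int_0^tw$. For integers $N,j\ge1$ define
$$\Psi(\xi)=j\int_0^1(1-\theta)^{j-1}(1-\theta\xi)_+^{N-1}\,d\theta,\qquad\xi>0,$$
where $(\cdot)_+^0$ is the indicator function of $[0,\infty)$. The function $\Psi$ is nonincreasing, and a change of variable gives
$$I^N\left[\frac{(s-\cdot)_+^{j-1}}{(j-1)!}\right](t)=\frac{t^{N-1}s^j}{(N-1)!\,j!}\,\Psi(s/t).\tag{1}$$

**Lemma 2.2.** *For all $\xi>0$,*
$$\frac12\min\Big\{1,\frac j{N\xi}\Big\}\le\frac j{j+N\xi}\le\Psi(\xi)\le\min\Big\{1,\frac j{N\xi}\Big\}.\tag{2}$$

**Proof.** For the upper bounds, replace one or the other factor of the integrand by $1$. For the middle inequality use $1-\theta\xi\ge(1-\theta)^\xi$ if $\xi\le1$, and $1-\theta\ge(1-\theta\xi)_+^{1/\xi}$ if $\xi\ge1$. These give the lower bounds $j/(j+(N-1)\xi)$ and $j/(j-1+N\xi)$, respectively. The first inequality is immediate. □

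## 3. Context

Consider the optimal control problem
$$(\mathrm{OCP}_k)\quad\begin{cases}\text{Minimize}& J=g(x(1))+\displaystyle\int_0^1\Big(\tfrac12|u(t)|^2+L(t,x(t))\Big)dt\\ \text{subject to}&\dot x(t)=f(t,x(t))+B(t,x(t))u(t)\quad\text{a.e. }t\in[0,1]\\ &x(0)=x_0\in\mathbb R^n,\quad u\in L^2([0,1];\mathbb R^m)\\ &h_i(c(t,x(t)))\le0\quad\text{for all }t\in[0,1],\ i\in\mathcal I.\end{cases}$$
The index set $\mathcal I$ is finite, and $y=c(t,x)\in\mathbb R^d$ is called the output. An admissible process $(\bar x,\bar u)$ is a *local minimizer* if it minimizes $J$ among admissible processes with $x$ uniformly close to $\bar x$. We write
$$\bar y(t)=c(t,\bar x(t)),\quad y_0=\bar y(0),\quad \mathcal I_0=\{i:h_i(y_0)=0\},\quad r=|\mathcal I_0|,$$
and $\Sigma_i$ for the boundary of $\{h_i\le0\}$. The basic hypotheses are as follows.

**H1** The functions $f,B,L,g,c$ are of class $C^\infty$, and the $h_i$ are Lipschitz.

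**H2** The output has relative degree $k\ge1$. That is, with $c_0=c$ and $c_{a+1}=\partial_tc_a+(\partial_xc_a)f$, we have $(\partial_xc_a)B\equiv0$ for $a\le k-2$, and $\beta:=(\partial_xc_{k-1})B$ has rank $d$ at $(t,\bar x(t))$ for every $t$.

**H3** For every $t\in[0,1]$, $\ 0\notin\operatorname{co}\bigcup\{\partial^>h_i(\bar y(t)):h_i(\bar y(t))=0\}$.

By H2, the initial values $y(0),\dots,y^{(k-1)}(0)$ are the same for all processes, and
$$y^{(k)}=c_k(t,x)+\beta(t,x)u.\tag{3}$$
Functions written without arguments are evaluated along $(t,\bar x(t))$. We set $F=\partial_x(f+B\bar u)$ and $E=\partial_x(c_k+\beta\bar u)$. Both are bounded by $C(1+|\bar u|)$.

The maximum principle [12, Chapter 9] involves a scalar $\lambda\in\{0,1\}$, finite nonnegative measures $\mu_i$, Borel functions $\gamma_i$ and a costate $q$. With $\nu=\sum_i\gamma_i\mu_i$, its conditions read
$$q(t)=-\lambda\nabla g(\bar x(1))+\int_t^1(F^Tq-\lambda\nabla_xL)\,ds-\int_{[t,1]}(\partial_xc)^T\,\nu(ds),\quad 0<t\le1,\tag{4}$$
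$$\lambda\bar u=B^Tq\quad\text{a.e.},\tag{5}$$
$$h_i(\bar y(t))=0\ \text{ and }\ \gamma_i(t)\in\partial^>h_i(\bar y(t))\quad\mu_i\text{-a.e.}\tag{6}$$
We call $(\bar x,\bar u)$ *normal* if (4)–(6) hold with $\lambda=1$ and finite measures. When $y_0\in\Sigma_i$, the conditions always have the degenerate solution in which $\lambda=0$, $q=0$ and $\mu_i$ is a Dirac mass at $0$.

Hypothesis H3 is the qualification that suffices at first order. At any order it gives the following weaker substitute for normality.

**Proposition 3.1.** *Let $(\bar x,\bar u)$ be a local minimizer and assume H1–H3. Then (4)–(6) hold with $\lambda=1$ and nonnegative measures $\mu_i$ on $(0,1]$ such that $\int t^k\mu_i(dt)<\infty$.*

We claim no novelty for this proposition, which is in the spirit of [9]; a proof is included in Section 7. The issue is whether the weight $t^k$ can be removed.

## 4. Normality in optimal control problems of order $k$

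We need one regularity hypothesis on the boundaries at the initial point.

**H4** Let $i\in\mathcal I_0$, let $P:\mathbb R\to\mathbb R^d$ be a polynomial with $P(0)=y_0$, and let $N$ be an integer with $k\le N\le2k-1$. If $\liminf_{t\downarrow0}t^{1-N}d_{\Sigma_i}(P(t))=0$, then $d_{\Sigma_i}(P(t))=O(t^N)$ as $t\downarrow0$.

Thus contact of fractional order is excluded. Angles are measured with the matrix $M_0=\beta(0,x_0)\beta(0,x_0)^T$, and the constraint qualification is the following.

**CQ$_k$** There exist $\varepsilon,\delta>0$ and $\kappa\ge0$ with
$$\kappa\,\Lambda(k,r)<\tfrac12\tag{7}$$
such that, for all $i,i'\in\mathcal I_0$, all $y,y'\in y_0+\varepsilon\mathbb B$, all $\gamma\in\partial^>h_i(y)$ and all $\gamma'\in\partial^>h_{i'}(y')$,
$$\gamma\cdot M_0\gamma'\ge\begin{cases}\delta&\text{if }i=i',\\-\kappa\delta&\text{if }i\ne i'.\end{cases}\tag{8}$$

Neither H4 nor CQ$_k$ involves the minimizer.

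**Theorem 4.1.** *Let $(\bar x,\bar u)$ be a local minimizer for $(\mathrm{OCP}_k)$. Assume H1–H4 and CQ$_k$. Then the measures of Proposition 3.1 are finite. In particular, $(\bar x,\bar u)$ is normal.*

**Remark 4.2.** Hypothesis H4 is automatic for $k=1$. For general $k$, it holds if $0\notin\partial h_i(y_0)$ and $h_i$ is a finite composition of smooth maps, maxima, minima and Euclidean norms. Indeed, the first condition makes $|h_i|$ comparable with $d_{\Sigma_i}$ near $y_0$. Each of the listed operations preserves the class of arcs that agree with a polynomial up to $O(t^N)$ as $t\downarrow0$. Hence $h_i(P(t))=Q(t)+O(t^N)$ with $\deg Q<N$, and the condition on the lower limit forces $Q=0$.

For smooth constraints the theorem takes a simple form.

**Corollary 4.3.** *Assume H1 and H2, and let the constraints be $y_i\le0$, $i=1,\dots,d$. Let $b_i$ be the rows of $\beta(0,x_0)$. Suppose that $b_i\cdot b_{i'}\ge-\kappa|b_i||b_{i'}|$ for $i,i'\in\mathcal I_0$, where $\kappa\ge0$ satisfies (7). Then the local minimizer is normal.*

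**Proof.** Apply Theorem 4.1 with $h_i(y)=y_i/|b_i|$ and $\delta=1$. □

## 5. Normality in calculus of variations of order $k$

Let $K\subset\mathbb R^d$ be a closed convex cone with nonempty interior. Let $K^*=\{v:v\cdot y\ge0\text{ for all }y\in K\}$ be the cone of its inward normals. Consider
$$(\mathrm{CVP}_k)\quad\begin{cases}\text{Minimize}& J[y]=g\big(y(1),\dots,y^{(k-1)}(1)\big)+\dfrac12\displaystyle\int_0^1|y^{(k)}(t)|^2dt\\ \text{subject to}&y(0)=\dots=y^{(k-1)}(0)=0\\ &y(t)\in K\quad\text{for all }t\in[0,1].\end{cases}$$
Once $K$ is described by Lipschitz inequalities $h_i\le0$, this is a case of $(\mathrm{OCP}_k)$ with $x=(y,\dots,y^{(k-1)})$ and $u=y^{(k)}$. The matrix $M_0$ is the identity.

We say that $K$ is *degenerate at order $k$* if there is a linear $g$ with the following two properties.

- The problem $(\mathrm{CVP}_k)$ has a unique minimizer, which is of class $C^{k+1}$.
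- Whichever Lipschitz functions describe $K$, every solution of (4)–(6) with finite measures along this minimizer has $\lambda=0$ and $q=0$.

**Theorem 5.1.** *Suppose that $\kappa:=-\min\{v\cdot v':v,v'\in K^*,\ |v|=|v'|=1\}$ is positive. Then $K$ is degenerate at every order $k\ge400/\kappa^2$.*

**Theorem 5.2.** *There is an absolute constant $C_*$ with the following property. For all $k\ge3$ and $r\ge2$ there are linearly independent unit vectors $v_1,\dots,v_r\in\mathbb R^r$ with*
$$v_i\cdot v_{i'}\ge-\frac{C_*}{\Lambda(k,r)}\qquad\text{for all }i,i',$$
*such that the cone $\{y:v_i\cdot y\ge0,\ i=1,\dots,r\}$ is degenerate at order $k$.*

A polyhedral cone with nonempty interior, described by $h_i(y)=-v_i\cdot y$, satisfies H3 and H4. So, for $k\ge3$, only the value of the constant in (7) can be improved. Theorem 4.1 with $\kappa=0$ and Theorem 5.1 also give a characterization.

**Corollary 5.3.** *Let $K=\{y:v_i\cdot y\ge0,\ i=1,\dots,r\}$ have nonempty interior, where $|v_i|=1$. The following are equivalent.*

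(a) *For every $k\ge1$ and every smooth $g$, all local minimizers for $(\mathrm{CVP}_k)$ are normal.*

(b) *$v_i\cdot v_{i'}\ge0$ for all $i,i'$.*

**Remark 5.4.** For two constraints with $v_1\cdot v_2=-\kappa\in(-1,0)$, all minimizers are normal if $k\kappa^2<1/8$, and the cone is degenerate if $k\kappa^2\ge400$. For fixed $r\ge2$, the obtuseness that can be tolerated decays like $k^{-1+1/r}$. For fixed $k\ge3$ it decays like $1/r$. Hence, already for minimum jerk problems, no bound beyond the right angle is valid for all numbers of constraints. We make no claim of sharpness for $k\le2$.

## 6. Comparison with earlier normal forms

For a CVP with a single constraint we have $\Lambda(k,1)=0$, and CQ$_k$ is exactly the first item of the qualification CQ$_{CV}$ in [6]. The second item of CQ$_{CV}$ implies H3. Under H4, the qualification of [6] therefore gives normality at every order. On the other hand, [6,7] allow nonsmooth Lagrangians, which we do not.

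Every cone in Section 5 satisfies the qualification of [7]. That qualification thus does not extend to any order $k\ge3$, even for linearly independent linear constraints.

For a nonpolyhedral illustration, take a circular cone with half-aperture $\theta\in(0,\pi/2)$ and its usual description by one inequality. All problems $(\mathrm{CVP}_k)$ are normal if $\theta>\pi/4$. The cone is degenerate at all large orders if $\theta<\pi/4$.

Several tools in the proofs come from elsewhere.

- The change of costate in Section 7 is the classical alternative formulation for higher-order constraints; see [13] and the references there.
- Optimal arcs with a geometric sequence of contact times go back to Robbins [14].
- The count of sign changes in Section 8 is an instance of cyclic variation diminution [15].
- The optimality condition for a pair of vectors at maximal angle in a cone is from [16].

To our knowledge, the link between angles and finiteness of the multiplier, the threshold (7) and its sharpness are new.

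## 7. Proof of Theorem 4.1

Step 1 proves Proposition 3.1. Step 2 is a comparison lemma. Steps 3–5 remove the weight $t^k$ one power at a time.

**Step 1.** Let $\mathcal V$ be the space of functions $v(t)=v_0(t)+tv_1(t)$ with $v_0$ continuous and $v_1\in L^2$. For $v\in\mathcal V$ define
$$\dot\xi=F\xi+Bv,\quad\xi(0)=0,\qquad\eta_v=I^k(\beta v+E\xi).$$
Since $\int_0^t|v|\le Ct$, we have $|\xi|\le Ct$. It follows that $\hat\eta_v(t):=t^{-k}\eta_v(t)$ extends continuously to $[0,1]$.

Let $x_\epsilon$ and $y_\epsilon$ be the state and output for the control $\bar u+\epsilon v$, with $\epsilon>0$ small. Gronwall's lemma gives $|x_\epsilon-\bar x|\le C\epsilon t$ and $|x_\epsilon-\bar x-\epsilon\xi|\le C\epsilon^2t$. By (3),
$$|y_\epsilon^{(k)}-\bar y^{(k)}-\epsilon\eta_v^{(k)}|\le C\epsilon^2t\,(1+|\bar u|+|v|).$$
Integrating $k$ times, we obtain
$$|y_\epsilon-\bar y-\epsilon\eta_v|\le C\epsilon^2t^k.\tag{9}$$
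In particular $\eta_v=(\partial_xc)\xi$. Let $J'v$ denote the derivative of the cost at $\epsilon=0$.

The sets $Z_i=\{(t,\gamma):h_i(\bar y(t))=0,\ \gamma\in\partial^>h_i(\bar y(t))\}$ are compact. Suppose that
$$\gamma\cdot\hat\eta_v(t)<0\quad\text{for all }(t,\gamma)\in Z_i,\ i\in\mathcal I.\tag{10}$$
Then $x_\epsilon$ is admissible for small $\epsilon$. Otherwise $h_i(y_\epsilon(t_\epsilon))>0$ for some $i$ and some $t_\epsilon>0$, along a sequence $\epsilon\downarrow0$. Lemma 2.1(a) gives a hybrid subgradient $\gamma_\epsilon$, at a point between $\bar y(t_\epsilon)$ and $y_\epsilon(t_\epsilon)$, with $\gamma_\epsilon\cdot(y_\epsilon-\bar y)(t_\epsilon)>0$. Divide by $\epsilon t_\epsilon^k$, use (9) and pass to a subsequence. The limit contradicts (10). Hence (10) implies $J'v\ge0$.

Some $v\in\mathcal V$ satisfies (10). Indeed, H3 and a partition of unity give a smooth function $\zeta$ with $\gamma\cdot\zeta(t)<0$ on every $Z_i$. Insert the feedback
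$$v=\beta^T(\beta\beta^T)^{-1}\big((t^k\zeta)^{(k)}-E\xi\big)$$
in the equation for $\xi$. The solution satisfies $|\xi|\le Ct$, so $v\in\mathcal V$, and $\hat\eta_v=\zeta$.

The linear map $v\mapsto(J'v,(\gamma\cdot\hat\eta_v)_i)$ therefore misses the open negative cone of $\mathbb R\times\prod_iC(Z_i)$. By separation there are $\lambda\ge0$ and finite measures $m_i\ge0$ on $Z_i$, not all zero, with
$$\lambda J'v+\sum_i\int_{Z_i}\gamma\cdot\hat\eta_v(t)\,dm_i=0\qquad\text{for all }v\in\mathcal V.\tag{11}$$
Testing with a $v$ that satisfies (10) shows that $\lambda>0$. We normalize $\lambda=1$.

Let $t^k\mu_i$ be the time marginal of $m_i$ on $(0,1]$, and let $\gamma_i(t)$ be the conditional mean of $\gamma$ given $t$. Then (6) holds, because the hybrid subdifferentials are compact and convex. Define $q$ by the linear equation (4). For any solution of (4) and any $v$ vanishing near $0$, integration of $d(q\cdot\xi)$ gives
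$$\lambda J'v+\int\eta_v\cdot d\nu=\int_0^1(\lambda\bar u-B^Tq)\cdot v\,dt.\tag{12}$$
The left side vanishes by (11), which yields (5). Proposition 3.1 is proved.

**Step 2.** The number $\Lambda$ comes from the following lemma.

**Lemma 7.1.** *Let $m_1,\dots,m_r$ be finite nonnegative measures on $(0,1]$, and put $A_i(t)=\int\min\{1,t/s\}\,m_i(ds)$. Let $1\le R\le2k$, and let $\epsilon\ge0$ satisfy $\epsilon\Lambda(k,r)<1$. Suppose that, for each $i$,*
$$A_i(t/R)\le\epsilon\sum_{i'\ne i}A_{i'}(t/R)+Ct\qquad\text{for all }t\in\operatorname{supp}m_i.\tag{13}$$
*Then $\int s^{-1}m_i(ds)<\infty$ for each $i$.*

**Proof.** Since $\Lambda\ge r-1$, we can choose $b>0$ with $b(1-(r-1)\epsilon)\ge CR$. The functions $D_i(t)=A_i(t)-bt$ are continuous and concave on $[0,\infty)$, vanish at $0$, and tend to $-\infty$. By (13),
$$D_i(t/R)\le\epsilon\sum_{i'\ne i}D_{i'}(t/R)\qquad\text{for }t\in\{0\}\cup\operatorname{supp}m_i .$$
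Let $s_i$ be the smallest maximizer of $D_i$. Since $D_i$ is affine on intervals that miss $\operatorname{supp}m_i$, we have $s_i\in\{0\}\cup\operatorname{supp}m_i$. Relabel so that $s_1\le\dots\le s_r$, and put $a_i=D_i(s_i/R)$.

Concavity gives $0\le\max D_i\le Ra_i\le2ka_i$. For $i'>i$ there is the better bound $D_{i'}(s_i/R)\le a_{i'}$, because $D_{i'}$ increases on $[0,s_{i'}]$. Taking $t=s_i$, we get
$$a_i\le\epsilon\Big(2k\sum_{i'<i}a_{i'}+\sum_{i'>i}a_{i'}\Big).$$
Let $\theta=(2k)^{1/r}$ and $a=\max_i\theta^{-i}a_i$. Then, for every $i$,
$$\theta^{-i}a_i\le\epsilon a\Big(\sum_{i'<i}\theta^{r+i'-i}+\sum_{i'>i}\theta^{i'-i}\Big)=\epsilon\Lambda a.$$
Hence $a=0$, and so $A_i(t)\le bt$ for all $i$ and $t$. Finally, $A_i(t)/t$ increases to $\int s^{-1}m_i(ds)$ as $t\downarrow0$. □

**Step 3.** For $1\le a\le k$ and $t>0$ put
$$w_a(t)=\int_{[t,1]}\frac{(s-t)^{a-1}}{(a-1)!}\,\nu(ds),$$
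so that $dw_1=-d\nu$ and $\dot w_{a+1}=-w_a$. Let $C_a=\partial_xc_a$. Differentiating the relations in H2 with respect to $x$ gives
$$\dot C_a+C_aF=C_{a+1}\quad(a\le k-2),\qquad\dot C_{k-1}+C_{k-1}F=E.$$
Define $\tilde q=q+\sum_{a=0}^{k-1}C_a^Tw_{a+1}$. In $d\tilde q$ the measure terms cancel and the sum telescopes. Together with (5), this gives
$$\dot{\tilde q}=-F^T\tilde q+\nabla_xL+E^Tw_k,\qquad\bar u=B^T\tilde q-\beta^Tw_k\qquad\text{on }(0,1).\tag{14}$$

Since $\beta$ has full rank, $|w_k|\le C(|\tilde q|+|\bar u|)$. Therefore
$$|\dot{\tilde q}|\le C(1+|\bar u|)(1+|\bar u|+|\tilde q|).$$
As $\bar u\in L^2$, Gronwall's lemma shows that $\tilde q\in W^{1,1}(0,1)$, and then $w_k\in L^2(0,1)$. By (3) and (14),
$$\bar y^{(k)}=b-Mw_k,\qquad\text{where }b=c_k+\beta B^T\tilde q,\quad M=\beta\beta^T.$$

**Step 4.** Suppose that, for some $j\in\{1,\dots,k\}$,
$$\int t^j\mu_i(dt)<\infty\qquad\text{for all }i.\tag{15}$$
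This holds for $j=k$. We shall deduce the same statement with $j-1$ in place of $j$, which proves the theorem.

Put $l=k-j$ and $N=k+l=2k-j$. By (15), $w_j\in L^1$, and so $w_k\in W^{l,1}$. We claim that there is a polynomial $P$ such that
$$\bar y(t)=P(t)-(-1)^lM_0\,I^Nw_j(t)+O(t^N).\tag{16}$$

If $l=0$, then $b$ is bounded, $|M(t)-M_0|\le C\sqrt t$ and $w_k\in L^2$. Hence $\int_0^t|\bar y^{(k)}+M_0w_k|\le Ct$, and (16) follows by integration.

If $l\ge1$, eliminate $\bar u$ by (14). The derivative of $(\bar x,\tilde q)$ is then a smooth function of $(t,\bar x,\tilde q,w_k)$. Repeated use of this equation gives $(\bar x,\tilde q)\in W^{l+1,1}$. Thus $b,M\in C^l[0,1]$, while $w_k\in C^{l-1}[0,1]$. Since $M-M_0$ vanishes at $0$, Taylor's formula shows that $b-(M-M_0)w_k$ is a polynomial up to $O(t^l)$. Moreover, $w_k-(-1)^lI^lw_j$ is a polynomial. Integrating $k$ times gives (16).

Note that $I^Nw_j(t)=o(t^{N-1})$, because $w_j\in L^1$. In particular $P(0)=y_0$.

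**Step 5.** Let $D$ be the interior of $y_0+\varepsilon\mathbb B$. For $i\in\mathcal I_0$ let $\Gamma_i$ be the set associated with $h_i$ and $D$ in Lemma 2.1(b). By bilinearity, (8) holds on $\Gamma_i\times\Gamma_{i'}$. Choose $t_0>0$ such that $\bar y([0,t_0])\subset D$ and $\mu_i((0,t_0])=0$ for $i\notin\mathcal I_0$. Put
$$\Phi_i(t)=\int_{(0,t_0]}\Psi(s/t)\,s^j\mu_i(ds),\qquad i\in\mathcal I_0 .$$
These functions are bounded. We claim that
$$\Phi_i(t)\le\kappa\sum_{i'\in\mathcal I_0\setminus\{i\}}\Phi_{i'}(t)+Ct\qquad\text{for }t\in\operatorname{supp}\mu_i\cap(0,t_0].\tag{17}$$

Since $C$ may be enlarged, only small $t$ matter, and we may assume that $\operatorname{supp}\mu_i$ accumulates at $0$. On this support $\bar y(t)\in\Sigma_i$, so (16) gives $d_{\Sigma_i}(P(t))=o(t^{N-1})$ there. By H4 there are points $a(t)\in\Sigma_i$ with $a(t)=P(t)+O(t^N)$.

For small $t\in\operatorname{supp}\mu_i$, Lemma 2.1(b) provides $\gamma\in\Gamma_i$ with $\gamma\cdot(\bar y(t)-a(t))=0$. Then (16) yields
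$$|\gamma\cdot M_0I^Nw_j(t)|\le Ct^N.$$
On the other hand, the part of $\nu$ on $(t_0,1]$ contributes $O(t^N)$ to $I^Nw_j$. By (1) and (8),
$$\gamma\cdot M_0I^Nw_j(t)\ge\frac{\delta\,t^{N-1}}{(N-1)!\,j!}\Big(\Phi_i(t)-\kappa\sum_{i'\ne i}\Phi_{i'}(t)\Big)-Ct^N.$$
This proves (17).

Now let $m_i$ be the restriction of $s^j\mu_i$ to $(0,t_0]$, and let $R=N/j\in[1,2k]$. By (2), $\frac12A_i(t/R)\le\Phi_i(t)\le A_i(t/R)$. So (17) implies (13) with $\epsilon=2\kappa$, and $\epsilon\Lambda<1$ by (7). Lemma 7.1 gives $\int t^{j-1}\mu_i(dt)<\infty$ for all $i$, as required. □

## 8. Proofs of Theorems 5.1 and 5.2

We construct self-similar arcs that touch $p$ faces in cyclic order. Step 1 reduces the construction to two scalar equations. Steps 2 and 3 solve these equations in two regimes, and Steps 4 and 5 deduce the theorems.

**Step 1.** Fix integers $k\ge3$, $p\ge2$ and $1\le j\le k-2$ with $j\equiv k\pmod 2$. Put $N=2k-j$. Let
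$$0<\kappa<\frac1{p-1},\qquad0<\rho<z<1,\qquad\alpha=N-1+\frac{\log z}{\log\rho}\in(N-1,N).$$
Set $\sigma_l=1$ if $p\mid l$, and $\sigma_l=-\kappa$ otherwise. Define
$$Y(t)=t^{N-1}\sum_{l\in\mathbb Z}\sigma_lz^l\,\Psi(\rho^l/t),\qquad t>0.\tag{18}$$
By (2) the series converges locally uniformly, and $Y(\rho^pt)=\rho^{p\alpha}Y(t)$. Let $\delta_s$ be the Dirac mass at $s$ and $c_*=(N-1)!\,j!$. By (1) and the parity of $j$,
$$(-1)^k\frac{d^{2k}}{dt^{2k}}\big[t^{N-1}\Psi(s/t)\big]=c_*s^{-j}\delta_s.\tag{19}$$
Thus $Y$ is a piecewise polynomial of class $C^{2k-2}$ on $(0,\infty)$.

The function $\phi(\tau)=e^{-\alpha\tau}Y(e^\tau)$ has period $T=-p\log\rho$. From (19) and the identity $t^{2k}\frac{d^{2k}}{dt^{2k}}=\prod_{a=0}^{2k-1}(t\frac d{dt}-a)$ we obtain
$$(-1)^k\prod_{a=0}^{2k-1}\Big(\frac d{d\tau}+\alpha-a\Big)\phi=c_*\sum_{l\in\mathbb Z}\sigma_l\,\delta_{lT/p}.\tag{20}$$

**Lemma 8.1.** *Suppose that*
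$$Y(1)=Y'(1)=0.\tag{21}$$
*Let $v_1,\dots,v_p\in\mathbb R^d$ be unit vectors with mutual inner products $-\kappa$, and let $W=\{y:v_i\cdot y\ge0\text{ for all }i\}$. If $W\cap\operatorname{span}\{v_i\}\subset K\subset W$, then $K$ is degenerate at order $k$.*

**Proof.** We first show that $Y\ge0$. Exactly $j$ of the numbers $\alpha-a$ are negative, so $(-1)^k\prod_a(\alpha-a)>0$. Integrating (20) over a period and using $1-(p-1)\kappa>0$, we see that $\phi$ has positive mean.

Suppose that $\phi$ also takes a negative value. Each factor in (20) has the form $\chi\mapsto e^{-b\tau}(e^{b\tau}\chi)'$. Let $\phi_1$ and $\phi_2$ be the results of applying one and two factors to $\phi$. Since $\phi(0)=\phi(T)=0$, the mean value theorem gives three points of $(0,T)$ at which $\phi_1$ has strictly alternating signs. By (21) we also have $\phi_1(0)=\phi_1(T)=0$. Hence $\phi_2$ has strictly alternating signs at four points of $(0,T)$.

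Having four alternating signs around the circle $\mathbb R/T\mathbb Z$ persists under convolution with a sufficiently narrow nonnegative mollifier. By the mean value theorem it then persists under each remaining factor. But the mollified right side of (20) is nonnegative on one arc of the circle and nonpositive on the complementary arc. This contradiction proves $Y\ge0$.

Extend $v_l$ periodically in $l$ and put
$$\bar y(t)=t^{N-1}\sum_{l\in\mathbb Z}z^l\,\Psi(\rho^l/t)\,v_l.$$
Then $v_l\cdot\bar y(t)=\rho^{l\alpha}Y(t/\rho^l)\ge0$, with equality at $t=\rho^l$. Hence $\bar y(t)\in K$. Self-similarity gives $\bar y^{(a)}(t)=O(t^{\alpha-a})$ for $a\le2k-1$. Since $\alpha>N-1\ge k+1$, the arc $\bar y$ belongs to $C^{k+1}[0,1]$ and satisfies the initial conditions.

Choose the linear terminal cost
$$g=-\sum_{a=0}^{k-1}(-1)^{k-1-a}\,\bar y^{(2k-1-a)}(1-)\cdot y^{(a)}(1).$$
Let $\eta\in W^{k,2}$ have zero initial data, so that $\eta^{(a)}(t)=O(t^{k-a-1/2})$ for $a<k$. Integrate $\bar y^{(k)}\cdot\eta^{(k)}$ by parts on $(t,1)$. The boundary terms at $1$ cancel with $g$, and those at $t$ are $O(t^{\alpha-k+1/2})$. Letting $t\downarrow0$ and using (19), we get
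$$J'[\bar y]\eta=c_*\sum_{l\ge1}(z\rho^{-j})^l\,v_l\cdot\eta(\rho^l).\tag{22}$$
If $y$ is admissible and $\eta=y-\bar y$, every term is nonnegative. Thus $J[y]\ge J[\bar y]+\frac12\int|\eta^{(k)}|^2$, and $\bar y$ is the unique minimizer.

Finally, let (4)–(6) hold with finite measures. By (12) and (22),
$$\nu=-\lambda c_*\sum_{l\ge1}(z\rho^{-j})^lv_l\,\delta_{\rho^l}\qquad\text{on }(0,1].$$
Since $z\rho^{-j}>1$, finiteness forces $\lambda=0$. Then $\nu=0$ on $(0,1]$, and (4) gives $q=0$. □

**Step 2.** We solve (21) for prescribed $\kappa$ and large $k$.

**Lemma 8.2.** *If $p\ge2$, $0<\kappa<1/(p-1)$ and $k\kappa^{p/(p-1)}\ge400$, then (21) holds for some $j,\rho,z$ as in Step 1.*

**Proof.** Take $j\in\{1,2\}$ with the parity of $k$. Since $k\ge400$, we have $N\ge1.9k$. Let
$$\psi(\xi)=-\xi\Psi'(\xi)=j(N-1)\xi\int_0^1\theta(1-\theta)^{j-1}(1-\theta\xi)_+^{N-2}d\theta.$$
Estimating as for the upper bounds in Lemma 2.2 gives $0<\psi(\xi)\le\min\{N\xi,2/(N\xi)\}$. At $\xi=1/(2N)$ the last factor of the integrand is at least $1/2$, so
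$$\psi\Big(\frac1{2N}\Big)\ge\frac{N-1}{4N(j+1)}\ge\frac1{15}.$$
Condition (21) is equivalent to $S_0=S_1=0$, where
$$S_0(z,\rho)=\sum_l\sigma_lz^l\Psi(\rho^l),\qquad S_1(z,\rho)=\sum_l\sigma_lz^l\psi(\rho^l).$$

Put $z_-=(\kappa/8)^{1/(p-1)}$ and $X=\kappa z_-$. Then $X\ge\kappa^{p/(p-1)}/8\ge90/N$. Choose $z_+\in(z_-,1)$ with $z_+^p>(p-1)\kappa$. Let $z\in[z_-,z_+]$ and $0<\rho\le\rho_+:=1/(2N)$. Then $\rho/z\le1/2$ and both series are continuous. In each of them, the terms with $l\le0$ have total absolute value at most $4/N$. We check the signs on four sides.

- At $z=z_-$ we have $z^p=X/8\le1/8$, and $\Psi(\rho)\ge2/3$ by (2). Hence
$$S_0\le\frac4N-\frac23X+\frac{z^p}{1-z^p}\le\frac4N-\frac X2<0.$$
- At $z=z_+$, group the terms with $ap<l\le ap+p$, for $a\in\mathbb Z$. Since $\Psi(\rho^l)$ is nondecreasing in $l$, each group is at least $z^{ap}\Psi(\rho^{ap+p})\,(z^p-(p-1)\kappa)$. Hence $S_0>0$.
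- At $\rho=\rho_+$,
$$S_1\le\frac4N-\frac X{15}+\sum_{l\ge2}N\rho^l\le\frac{4-6+1}N<0.$$
- As $\rho\downarrow0$, $S_1\to\psi(1)>0$ uniformly in $z$. Hence $S_1>0$ at some fixed $\rho_-\in(0,\rho_+)$.

The Poincaré–Miranda theorem [17] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second on the other pair. It applies on $[z_-,z_+]\times[\rho_-,\rho_+]$. □

**Step 3.** We solve (21) at every order $k\ge3$, leaving $\kappa$ free.

**Lemma 8.3.** *For all $k\ge3$ and $p\ge2$, (21) holds for some $\kappa\in(0,1/(p-1))$ and some $j,\rho,z$ as in Step 1.*

**Proof.** Take $j=k-2$ and $z=\sqrt\rho$, so that $\alpha=k+3/2$. We use $\omega=2\pi/T$ as the parameter in place of $\rho$. Let
$$G(\omega)=\prod_{a=0}^{2k-1}\Big(1+\frac{\mathrm i\omega}{\alpha-a}\Big)^{-1},\qquad U(\tau)=\sum_{p\nmid l}G(l\omega)e^{\mathrm il\omega\tau},\qquad V(\tau)=\sum_{p\mid l}G(l\omega)e^{\mathrm il\omega\tau}.$$
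Taking Fourier coefficients in (20) shows that $\phi$ is a positive multiple of $U+\chi V$, where
$$\chi=\frac{1-(p-1)\kappa}{1+\kappa}.$$
As $\kappa$ ranges over $(0,1/(p-1))$, $\chi$ ranges over $(0,1)$. So we need $\omega>0$ and $\chi\in(0,1)$ for which $U+\chi V$ has a double zero at $0$.

The numbers $\alpha-a$ are $\pm\frac12,\dots,\pm(k-\frac52)$, together with $k\pm\frac12$ and $k\pm\frac32$. Thus $G=|G|e^{-\mathrm i\vartheta}$, where $\vartheta(\omega)$ is the sum of $\arctan(\omega/b)$ over the last four numbers $b$. The function $\vartheta$ increases from $0$ to $2\pi$. Define $\omega_\pm$ by $\vartheta(\omega_\pm)=\pi\pm\frac34$. Then $\omega_->k/2$, because
$$\vartheta(k/2)\le\frac{k^2}{k^2-9/4}+\frac{k^2}{k^2-1/4}\le\frac43+\frac{36}{35}<\pi-\frac34.$$

Let $\omega\in[\omega_-,\omega_+]$ and write $g_0=|G(\omega)|$. The factors with $\alpha-a=\pm\frac12$ give $g_0\le1/10$. The ratio $|G(\omega)/G(2\omega)|^2$ is the product of the numbers $(1+4x^2)/(1+x^2)\ge1$, with $x=\omega/|\alpha-a|$. Six of these values of $x$ are at least $3,3,\frac12,\frac12,\frac37,\frac13$, respectively. Hence
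$$\Big|\frac{G(\omega)}{G(2\omega)}\Big|^2\ge\Big(\frac{37}{10}\Big)^2\Big(\frac85\Big)^2\cdot\frac{85}{58}\cdot\frac{13}{10}>64.$$
Since $-\log|G|$ is convex in $\log\omega$, it follows that $|G(l\omega)|\le l^{-3}g_0$ for all $l\ge2$. Therefore
$$U(0)\le2g_0\Big(-\cos\tfrac34+\sum_{l\ge2}l^{-3}\Big)<0,\qquad U(0)+V(0)\ge1-2g_0\sum_{l\ge1}l^{-3}>0.$$
So $\chi=-U(0)/V(0)$ lies in $(0,1)$ and depends continuously on $\omega$. With this choice $U(0)+\chi V(0)=0$, and
$$\Big|\frac{U'(0)+\chi V'(0)}{2g_0\omega}-\sin\vartheta(\omega)\Big|\le\sum_{l\ge2}l^{-2}<0.65<\sin\tfrac34.$$
Thus $U'(0)+\chi V'(0)$ is positive at $\omega_-$ and negative at $\omega_+$. It vanishes in between. □

**Step 4 (Theorem 5.1).** Let the unit vectors $v_1,v_2\in K^*$ satisfy $v_1\cdot v_2=-\kappa$. We have $\kappa<1$, since $K$ has nonempty interior. For $v\in K^*$, the function
$$s\mapsto\frac{v_2\cdot(v_1+sv)}{|v_1+sv|},\qquad s\ge0,$$
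is minimal at $s=0$. Differentiating gives $v\cdot(v_2+\kappa v_1)\ge0$. Hence $v_2+\kappa v_1\in K^{**}=K$, and likewise $v_1+\kappa v_2\in K$. For $y\in\operatorname{span}\{v_1,v_2\}$,
$$(1-\kappa^2)y=(v_1\cdot y)(v_1+\kappa v_2)+(v_2\cdot y)(v_2+\kappa v_1).$$
Thus $W\cap\operatorname{span}\{v_1,v_2\}\subset K\subset W$. Lemmas 8.2 and 8.1 with $p=2$ prove Theorem 5.1. □

**Step 5 (Theorem 5.2).** Put $\ell=\log(2k)$. Fix an absolute constant $k_0\ge400$ such that $\ell\sqrt{400/k}<1$ for all $k\ge k_0$.

Suppose first that $3\le k<k_0$. Apply Lemma 8.3 with $p=r$. The matrix with diagonal entries $1$ and other entries $-\kappa$ is strictly diagonally dominant, so it is the Gram matrix of a basis of $\mathbb R^r$. Lemma 8.1 applies with $K=W$, and $\kappa\Lambda\le2k(r-1)\kappa<2k_0$.

Now let $k\ge k_0$. Put
$$p=\min\{r,\lceil\ell\rceil\},\qquad Q=\lfloor r/p\rfloor,\qquad\kappa=(400/k)^{1-1/p}.$$
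Then $(p-1)\kappa\le\ell\sqrt{400/k}<1$, and Lemma 8.2 applies.

Choose unit vectors $v_{i,a}\in\mathbb R^r$, for $1\le i\le p$ and $1\le a\le Q$, as follows. Distinct vectors with the same index $i$ are orthogonal, and vectors with different indices $i$ have inner product $-\kappa/Q$. This Gram matrix is again strictly diagonally dominant, so such vectors exist and are independent. Complete them to a basis by orthonormal vectors orthogonal to all of them. Let $K$ be the cone with these $r$ inward normals.

The unit vectors $v_i=Q^{-1/2}\sum_av_{i,a}$ have mutual inner products $-\kappa$. For $y$ in their span, $v_{i,a}\cdot y=Q^{-1/2}v_i\cdot y$. So $K$ satisfies the inclusions of Lemma 8.1 and is degenerate at order $k$.

It remains to bound $(\kappa/Q)\Lambda$. We have $\kappa\le800e^{\ell/p}/(2k)$ and $\Lambda\le2k/(e^{\ell/r}-1)$, and so
$$\frac\kappa Q\,\Lambda\le\frac{800\,e^{\ell/p}}{Q\,(e^{\ell/r}-1)}.$$
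If $r\le\lceil\ell\rceil$, then $p=r$, $Q=1$ and $\ell/r\ge1/2$. The right side is then at most $800/(1-e^{-1/2})$. Otherwise $e^{\ell/p}\le e$, $Q\ge r/(4\ell)$ and $e^{\ell/r}-1\ge\ell/r$, and the right side is at most $3200e$. This proves Theorem 5.2. □
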